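# Poisson Rigidity in Binary Lossy Compression: Under a Moment Condition, Random Coding Is Optimal to o(1) Bits at Every Interior Distortion Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest codebook that meets a given excess distortion probability is in general known only up to a constant factor. We study this factor for binary memoryless sources under Hamming distortion, at every interior distortion level. The main object is the list size, the number of codewords within the distortion threshold of the source word.

For the equiprobable source, two results hold for all codebooks whose mean list size has a positive finite limit. The variance of the list size is asymptotically at least its mean, and equality forces a Poisson limit. Also, a code that is asymptotically no worse than a random code at all nearby lower thresholds cannot be better at the given one.

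We then prove that random coding is optimal to $o(1)$ bits among codes whose list size has a bounded third moment, and among codes whose distance distribution is at most $2^{o(n)}$ times binomial. For biased sources, a second moment condition given the source weight suffices. Whether these conditions can be removed remains open.

## I. Introduction

Non-asymptotic source coding asks how short the descriptions of a source block $X^n$ can be at a given blocklength. In lossless compression without the prefix condition, one list answers the question. The source words are sorted by probability and receive the binary strings in order of length. This code minimizes the overflow probability at every threshold at once [2].

Saito, Yagi and Matsushima [1] sought a lossy counterpart. They proposed a greedy list, whose next word is always the one whose distortion ball contains the most uncovered probability. They evaluated it by the following criterion.

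**Definition 1** ([1]). A possibly stochastic encoder into binary strings, together with a decoder, is an $(n,D,R,\epsilon,\delta)$ *code* if the distortion exceeds $nD$ with probability at most $\epsilon$ and the length exceeds $nR$ with probability at most $\delta$. The least such $R$ is $R^*(n,D,\epsilon,\delta)$.

Put $\alpha=\epsilon+\delta\in(0,1)$. Let $M_n^*$ be the least number of balls of radius $nD$ that cover probability $1-\alpha$. Then $nR^*=\lfloor\log M_n^*\rfloor$, and $\log M_n^*$ is the quantity $G^\delta_{D,\epsilon}(X^n)$ of [1] (Appendix A). Throughout, $\log$ has base 2.

For the equiprobable binary source, let $V_n$ be the volume of a Hamming ball of radius $nD$. The classical bounds are

$$
(1-\alpha)\frac{2^n}{V_n}\le M_n^*\le\left\lceil \frac{2^n}{V_n}\ln\frac1\alpha\right\rceil. \tag{1}
$$

The lower bound would be attained by disjoint balls. The upper bound is guaranteed by a random code and by the greedy list. At $\alpha=0.01$ they differ by about 2.2 bits, however large $n$ is. This leads to the following question.

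> ($\clubsuit$) *Can the distortion balls of a well-designed code overlap less than those of a random code?*

### A. Contributions

The first contribution consists of two theorems on the equiprobable source. They hold for every $0<D<1/2$ and all codebooks of size asymptotic to a constant times $2^n/V_n$. Theorem 1 shows that the list size is asymptotically at least as variable as a Poisson variable, and that matching the Poisson variance forces the whole Poisson law. Theorem 2 shows that no code improves on random coding at one distortion threshold without losing at lower thresholds.

The second contribution concerns a single threshold. For the same source, Theorem 3 gives a negative answer to ($\clubsuit$) under a third moment condition on the list size, or under a condition on the distance distribution. Within either class, the upper bound in (1) is exact to $o(1)$ bits. Without any condition, the lower bound in (1) is not asymptotically attained.

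The third contribution treats biased binary sources, which have positive dispersion. Theorem 4 shows that random coding is optimal to $o(1)$ bits under a second moment condition given the source weight.

We do not prove optimality at a single threshold over all codes.

### B. Related Works

The dispersion of lossy compression was found in [3] and [4]. For the equiprobable source, Kostina and Verdú [3] determined $\log M_n^*$ up to $O(1)$. Tan [5] recently reached this accuracy for all discrete memoryless sources at interior distortion levels. For average distortion, the logarithmic term is given in [6], and Ordentlich [7] showed that most linear codes come within an additive constant of the ball bound. Our theorems concern the constant that these results leave undetermined.

For Gaussian vectors, Mulgund [8] proved a sharp comparison of maxima at every threshold. There the covariance determines the joint law. In a discrete space, pairs need not control larger sets. For example, consider the nonzero kernel vectors of a random $T\times(T+1)$ binary matrix. Their number is a sum of rare, pairwise independent indicators, with mean and variance tending to 2, yet it is never zero. Our main task is to exclude such behavior for Hamming balls.

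Deducing Poisson structure from invariance under random increments is an idea of Liggett [9] and of Ruzmaikina and Aizenman [10]. Arguin and Aizenman [11] developed it for correlated Gaussian increments. Lemma 4(i) is an analogue of Talagrand's positivity principle [12], and Appendix B uses the standard device of resampling from a posterior. The key new step is the correlation inequality of Lemma 3.

### C. Organization of the Paper

Section II states the results for the equiprobable source, and Section III proves them. Section IV treats biased sources. Section V describes what remains open.

## II. Coding Theorems for the Equiprobable Source

### A. Problem Formulation

Let $X^n$ be uniform on $\{0,1\}^n$ and let $d$ be the Hamming distance. Fix $0<D<1/2$ and put

$$
r_n=\lfloor nD\rfloor,\qquad \theta=\frac D{1-D}.
$$

A *codebook* is a list $(y_1,\dots,y_{M_n})$ of binary words, with repetitions allowed. It may be random and independent of $X^n$, in which case probabilities include its randomness. Its size $M_n$ is deterministic.

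**Definition 2.** For an integer $u$, the *list size* and the *excess distortion probability* at level $u$ are

$$
N_n(u)=|\{i:d(X^n,y_i)\le r_n+u\}|,\qquad P_n(u)=\Pr\{N_n(u)=0\}.
$$

We write $N_n=N_n(0)$. The *density* is $\lambda_n=EN_n=M_nV_n2^{-n}$.

Theorems 1–3 concern sequences with $\lambda_n\to\lambda\in(0,\infty)$. Since $\binom n{r_n+1}/\binom n{r_n}\to\theta^{-1}$, we then have

$$
EN_n(u)\to\Lambda(u):=\lambda\theta^{-u}. \tag{2}
$$

For independent uniform codewords, $P_n(u)\to e^{-\Lambda(u)}$.

### B. Coding Theorems for Arbitrary Codebooks

**Theorem 1.** If $\lambda_n\to\lambda\in(0,\infty)$, then $\liminf_n\operatorname{Var}N_n\ge\lambda$. If moreover $\operatorname{Var}N_n\to\lambda$, then $N_n$ converges in law to $\operatorname{Poisson}(\lambda)$.

*Proof.* See Sec. III-D. ∎

The variance depends only on the distances between codewords. In particular, every ensemble of pairwise independent uniform codewords has $P_n(0)\to e^{-\lambda}$.

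**Theorem 2.** Let $\lambda_n\to\lambda\in(0,\infty)$. Suppose that

$$
\limsup_n P_n(u)\le e^{-\Lambda(u)} \tag{3}
$$

for infinitely many negative integers $u$. Then, for every integer $u$, $N_n(u)$ converges in law to $\operatorname{Poisson}(\Lambda(u))$.

*Proof.* See Sec. III-E. ∎

**Remark 1.** Codebooks that are asymptotically optimal at all levels $u$ simultaneously satisfy (3). If such codebooks exist, their limiting performance is therefore that of random coding.

### C. Coding Theorem under a Moment or Distance Condition

Let $A_w=M_n^{-1}E|\{(i,j):i\ne j,\ d(y_i,y_j)=w\}|$. We use the following conditions.

- **(a)** $\sup_K\limsup_n E[\min(N_n,K)^3]<\infty$.
- **(b)** $A_w\le 2^{o(n)}M_n\binom nw2^{-n}$, uniformly in $w$.

Condition (a) holds if $EN_n^3$ is bounded, and it ignores any event of vanishing probability. Independent uniform codewords of bounded density satisfy both conditions.

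**Theorem 3.** If $\lambda_n\to\lambda\in(0,\infty)$ and (a) or (b) holds, then $\liminf_nP_n(u)\ge e^{-\Lambda(u)}$ for every integer $u$.

*Proof.* See Sec. III-F. ∎

**Corollary 1.** Fix $\alpha\in(0,1)$ and put $M_n^\circ=2^nV_n^{-1}\ln(1/\alpha)$.

1. The first $\lceil M_n^\circ\rceil$ words of the greedy list have $P_n(0)\le\alpha$.
2. Codebooks with $P_n(0)\le\alpha$ that satisfy (a) or (b) have $\log M_n\ge\log M_n^\circ-o(1)$.
3. With no condition on the codes, $\liminf_n M_n^*V_n2^{-n}>1-\alpha$.

*Proof.* A uniformly random ball covers on average a fraction $V_n2^{-n}$ of any set. Hence $M$ greedy steps leave probability at most $(1-V_n2^{-n})^M$ uncovered. This standard argument gives 1).

If 2) fails, then along a subsequence $\lambda_n\to\lambda$ with $1-\alpha\le\lambda<\ln(1/\alpha)$. This contradicts Theorem 3.

If 3) fails, optimal codebooks have $\lambda_n\to1-\alpha$ along a subsequence. Then $E(N_n-1)_+=\lambda_n-\Pr\{N_n\ge1\}\to0$, so (a) holds. Theorem 3 gives $\alpha\ge e^{-(1-\alpha)}$, which is false. ∎

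By Stirling's formula, with $h$ the binary entropy,

$$
\log M_n^\circ=n(1-h(D))+\frac12\log\bigl(2\pi nD(1-D)\bigr)+\log\frac{1-\theta}{\theta^{\,nD-r_n}}+\log\ln\frac1\alpha+o(1).
$$

The greedy list does not depend on $\alpha$. Thus one list does as well, up to $o(1)$ bits, as every code satisfying (a) or (b), for every fixed $\epsilon+\delta\in(0,1)$.

## III. Proofs of the Results for the Equiprobable Source

### A. Outline of the Proofs

We regard the codewords near $X^n$ as particles located at their distances from $X^n$. Flipping a random coordinate of $X^n$ moves each particle by $\pm1$, and this motion is reversible. If the particles move independently, reversibility forces a mixed Poisson law.

We first show that uncorrelated particles always move independently. It then remains to exclude correlated pairs. They increase the variance (Theorem 1), and they waste coverage at low thresholds (Theorem 2). Unless the two particles move identically, they also make the third moment infinite (Theorem 3).

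### B. The Limit Configuration

A *configuration* $\omega$ consists of an at most countable set $I$ of particles, integer levels $(u_i)_{i\in I}$, and a probability measure $\mu$ on sign vectors $\eta\in\{\pm1\}^I$. We require $N(u):=|\{i:u_i\le u\}|<\infty$ for every $u$. We write $\mu[\cdot]$ for expectation under $\mu$. The configuration $\omega+\eta$ has levels $u_i+\eta_i$ and the same $\mu$.

The source word and the codebook define a configuration $\omega_n$ with $u_i=d(X^n,y_i)-r_n$. Its sign vector is obtained from a uniform coordinate $Z$, by setting $\eta_i=+1$ exactly when $X^n$ and $y_i$ agree at $Z$.

Configurations that differ by relabeling are identified. The same convention applies when sign vectors or distinguished particles are attached. Restrictions to levels at most $L$ form a countable disjoint union of compact spaces, namely simplices modulo finite groups. The space of configurations is their inverse limit, a Polish space.

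By (2), the laws of $\omega_n$ are tight. It suffices to prove each theorem along an arbitrary subsequence on which $\omega_n$ converges in law to some $\omega$. Along it, $N_n(u)$ converges in law to $N(u)$, and $EN(u)\le\Lambda(u)$ by Fatou's lemma. Almost surely every $\eta_i$ has the law $\pi$ given by $\pi(+1)=1-D$ and $\pi(-1)=D$.

**Lemma 1.** Given $\omega$, let $\eta^1,\dots,\eta^T$ be independent with law $\mu$. Then

$$
(\omega,\eta^1,\dots,\eta^T)\overset d=\Bigl(\omega+\sum_t\eta^t,\,-\eta^1,\dots,-\eta^T\Bigr). \tag{4}
$$

*Proof.* Flipping coordinate $Z$ preserves the law of $(X^n,Z)$. It replaces $(\omega_n,\eta)$ by $(\omega_n+\eta,-\eta)$, apart from changing $\mu$ by at most $1/n$ in total variation. This map is continuous, because new levels at most $L$ come from old levels at most $L+1$. Passing to the limit gives the case $T=1$. Since $\mu$ is unchanged, we may apply that case to each of the $T$ vectors in turn. ∎

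The *type* $\tau$ of an ordered tuple of distinct particles is the joint law of their signs. Let $\rho_{\mathbf u}(A)$ be the expected number of tuples with level vector $\mathbf u$ and type in $A$. Counting in (4) the tuples whose signs equal $\mathbf s$ gives

$$
\tau(\mathbf s)\,\rho_{\mathbf u}(d\tau)=\tau(-\mathbf s)\,\rho_{\mathbf u+\mathbf s}(d\tau). \tag{5}
$$

These measures may be infinite. For single particles, (5) gives $EN(u)=\theta^{-u}EN(0)$.

If $b_u:=E|\{i:u_i=u\}|$ is positive, define a law $\mathbb P_u$ on configurations with a distinguished *root* $o$ by

$$
\mathbb E_uF(\omega,o)=b_u^{-1}E\sum_{i:u_i=u}F(\omega,i).
$$

Write $\mu_s=\mu(\cdot\mid\eta_o=s)$.

**Lemma 2.** Fix signs $s_1,\dots,s_T$. Draw $(\omega,o)$ from $\mathbb P_u$, draw independent $\eta^t\sim\mu_{s_t}$, and put $\omega'=\omega+\sum_t\eta^t$. Then $(\omega',o)$ has law $\mathbb P_{u+\sum_t s_t}$. Given $(\omega',o)$, the vectors $\zeta^t=-\eta^t$ are independent with laws $\mu_{-s_t}$.

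*Proof.* Apply (4) to

$$
\sum_i\mathbf 1\{u_i=u,\ \eta_i^t=s_t\text{ for all }t\}\,F\Bigl(\omega+\sum_t\eta^t,i,-\eta^1,\dots,-\eta^T\Bigr).
$$

The two expectations are constant multiples of the expectations of $F$ under the two descriptions in the lemma. Taking $F=1$ shows that the constants agree. ∎

### C. A Correlation Inequality

Put $f_j=\theta^{\eta_j}$, so that $\mu[f_j]=1$.

**Lemma 3.** Almost surely, for every root $o$, every finite set $S$ of other particles, and both signs $s$,

$$
\mu_s\Bigl[\prod_{j\in S}f_j\Bigr]\prod_{j\in S}\mu_{-s}[f_j]\ge1. \tag{6}
$$

*Proof.* Fix $s$, integers $u,v_1,\dots,v_k$, and positive rationals with $\gamma\gamma_1\cdots\gamma_k<1$. Let $\mathcal A$ be the event that some particles $j_1,\dots,j_k$ satisfy

$$
u_{j_a}=v_a,\qquad \mu_{-s}[f_{j_a}]\le\gamma_a\quad(1\le a\le k),\qquad \mu_s\Bigl[\prod_af_{j_a}\Bigr]\le\gamma.
$$

There are countably many choices of the parameters, so it suffices to show $\mathbb P_u(\mathcal A)=0$.

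Apply Lemma 2 with every $s_t=-s$, and let $u'_l$ be the levels in $\omega'$. Define

$$
Z_a=\sum_l\theta^{u'_l-v_a}\,\mathbf 1\{\mu_{-s}[f_l]\le\gamma_a,\ |u'_l-v_a|\le T\}.
$$

Given $(\omega',o)$, we have $u_l=u'_l+\sum_t\zeta_l^t$ with independent $\zeta^t\sim\mu_s$. A tuple can have $u_{j_a}=v_a$ for all $a$ only if $|u'_{j_a}-v_a|\le T$ for all $a$. By Markov's inequality, the conditional probability of this event is at most

$$
E\Bigl[\prod_a\theta^{u_{j_a}-v_a}\Bigm|\omega',o\Bigr]=\mu_s\Bigl[\prod_af_{j_a}\Bigr]^T\prod_a\theta^{u'_{j_a}-v_a}.
$$

Summing over tuples gives

$$
\Pr(\mathcal A\mid\omega',o)\le\gamma^TZ_1\cdots Z_k. \tag{7}
$$

We bound $Z_a$ by conditioning in the other time direction. Since $b_v\le\lambda\theta^{-v}$, the sum $\sum_l\theta^{u_l}/(1+u_l^2)$ has finite mean. It is therefore finite $\mathbb P_u$-almost surely. Thus, for some finite $Y(\omega)$ and all $T\geq1$,

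$$
E[Z_a\mid\omega,o]\le\gamma_a^T\sum_{l:|u_l-v_a|\le2T}\theta^{u_l-v_a}\le Y(\omega)T^2\gamma_a^T.
$$

It follows that $\Pr\{Z_a>T^3\gamma_a^T\}\le\mathbb E_u\min(1,Y/T)\to0$. By (7),

$$
\mathbb P_u(\mathcal A)\le o(1)+T^{3k}(\gamma\gamma_1\cdots\gamma_k)^T\to0.\qquad∎
$$

Let $q_{ij}$ be the correlation coefficient of $\eta_i$ and $\eta_j$ under $\mu$. With $q=q_{ij}$,

$$
\mu(\eta_j=b\mid\eta_i=s)=p_s(b):=(1-q)\pi(b)+q\mathbf 1\{b=s\}. \tag{8}
$$

**Lemma 4.** Almost surely, (i) $q_{ij}\in[0,1]$ for all pairs, and (ii) pairwise uncorrelated signs are mutually independent.

*Proof.* With root $i$ and $S=\{j\}$, inequality (6) reads

$$
1\le(1-q+q\theta)(1-q+q/\theta)=1+q(1-q)(1-\theta)^2/\theta.
$$

This proves (i).

If (ii) fails, take a minimal dependent set $\{o\}\cup S$ of pairwise uncorrelated particles. Then $\mu_\pm[f_j]=1$ for $j\in S$, so (6) gives $\mu_\pm[\prod_Sf_j]\ge1$. The $\pi$-weighted average of these two numbers is $\mu[\prod_Sf_j]=1$. Hence both equal 1.

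Expand the product in $\phi_j=f_j-1$. By minimality, all terms indexed by nonempty proper subsets of $S$ vanish. Therefore $\mu_\pm[\prod_S\phi_j]=0$, and so $\mu[\phi_o\prod_S\phi_j]=0$.

Each $\phi_j$ is a nonzero multiple of $\eta_j-\mu[\eta_j]$. Thus every product of distinct centered signs from $\{o\}\cup S$ has mean zero. This is independence, a contradiction. ∎

**Lemma 5.** If almost surely all $q_{ij}\in\{0,1\}$, then $\Pr\{N(u)=0\}\ge e^{-EN(u)}$. If almost surely all $q_{ij}=0$, then $N(u)$ is mixed Poisson.

*Proof.* Group the particles whose signs are $\mu$-almost surely equal. Let $N^*(u)\le N(u)$ count the groups whose lowest level is at most $u$.

By (4), $\omega+\sum_{t\le T}\eta^t$ has the law of $\omega$. By Lemma 4(ii), given $\omega$, its count $N^*(u)$ is a sum of independent Bernoulli variables. Their largest parameter $p_T$ tends to zero, because the levels are bounded below and have drift $1-2D>0$. The sum $\Xi_T$ of the parameters has mean $EN^*(u)$, so it is tight.

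Le Cam's inequality [13] bounds the total variation distance between a sum of independent Bernoulli variables and the Poisson law of the same mean by the sum of the squared parameters. Here that sum is at most $p_T\Xi_T$, which tends to zero in probability. Hence $N^*(u)$ is Poisson with a random mean $\Xi$, any subsequential limit in law of $\Xi_T$. Jensen's inequality gives

$$
\Pr\{N(u)=0\}=Ee^{-\Xi}\ge e^{-EN^*(u)}\ge e^{-EN(u)}.
$$

If all $q_{ij}=0$, then $N^*(u)=N(u)$. ∎

### D. Proof of Theorem 1

Let $\sigma_L(A)$ be the expected number of ordered pairs with both levels at most $L$ and correlation in $A$. By (5) and (8),

$$
\sigma_{L+1}(dq)=g(q)\sigma_L(dq),\qquad g(q):=\frac{\tau(++)}{\tau(--)}=\frac{1+q\theta}{\theta(\theta+q)}. \tag{9}
$$

The function $g$ is strictly decreasing on $[0,1]$, with $g(0)=\theta^{-2}$.

We may assume that $\operatorname{Var}N_n$ is bounded along the subsequence. Then $EN(0)=\lambda$ by uniform integrability, $\operatorname{Var}N(0)\le\liminf\operatorname{Var}N_n$, and $\sigma_0$ is finite. Moreover,

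$$
\int(\theta^2g)^L\,d\sigma_0=\theta^{2L}E[N(L)(N(L)-1)]\ge\lambda^2-\lambda\theta^L.
$$

Letting $L\to\infty$ gives $\sigma_0(\{0\})\ge\lambda^2$. Consequently

$$
\operatorname{Var}N(0)=\sigma_0([0,1])+\lambda-\lambda^2\ge\lambda+\sigma_0((0,1]).
$$

This proves the first assertion.

If $\operatorname{Var}N_n\to\lambda$, then $\sigma_0((0,1])=0$. By (9), all pairs at all levels are uncorrelated. Lemma 5 shows that $N(0)$ is mixed Poisson. Its variance equals its mean, so the mixing variable is constant. ∎

### E. Proof of Theorem 2

Suppose that a correlated pair exists with positive probability. For $q_0>0$ and integers $L,K$, define

$$
a_t=E\bigl[\mathbf 1\{N(L-t)\le K\}\,|\{(i,j):i\ne j,\ u_i,u_j\le L-t,\ q_{ij}\ge q_0\}|\bigr].
$$

Choose the parameters so that $a_0>0$.

A step with $\eta_i=\eta_j=-1$ takes a pair counted by $a_t$ to a pair counted by $a_{t+1}$. Indeed, no particle falls by more than one, so the bound $K$ is preserved. Insert the factor $\mathbf 1\{\eta_i=\eta_j=-1\}/\tau(--)$, whose $\mu$-mean is 1, and apply (4). This gives $a_t\le g(q_0)a_{t+1}$.

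Since $a_t\le K^2\Pr\{N(L-t)\ge2\}$, there is $c>0$ with

$$
\Pr\{N(u)\ge2\}\ge c\,g(q_0)^u\qquad(u\le L).
$$

Because $g(q_0)<\theta^{-2}$, this exceeds $\Lambda(u)^2/2$ for all sufficiently negative $u$. For these $u$,

$$
\Pr\{N(u)\ge1\}\le EN(u)-\Pr\{N(u)\ge2\}<\Lambda(u)-\frac{\Lambda(u)^2}2\le1-e^{-\Lambda(u)}.
$$

This contradicts (3).

Thus all pairs are uncorrelated, and every $N(u)$ is mixed Poisson with mean at most $\Lambda(u)$. At a level where (3) holds, strict convexity of the exponential forces the mixing variable to equal $\Lambda(u)$. By (5) and (9), the identities $EN(u)=\Lambda(u)$ and $E[N(u)(N(u)-1)]=\Lambda(u)^2$ then extend to all $u$. Every mixing variable is therefore constant. ∎

### F. Proof of Theorem 3

By Lemma 5, it suffices to show that almost surely all $q_{ij}\in\{0,1\}$.

*Condition (b).* Fix $\kappa>0$ and two levels. Consider the pairs at these levels with

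$$
|d(y_i,y_j)/n-2D(1-D)|>\kappa.
$$

Their expected number is a nonnegative linear combination of the $A_w$. By (b), it is at most $2^{o(n)}$ times its value for independent uniform codewords. That value is exponentially small. Indeed, the expected number of all pairs at these levels is then bounded, and given the levels, the two error patterns have a hypergeometric overlap, which concentrates exponentially around $D^2n$.

Since $d(y_i,y_j)/n=\mu(\eta_i\ne\eta_j)$, every pair in the limit satisfies $\mu(\eta_i\ne\eta_j)=2D(1-D)$. Hence $q_{ij}=0$.

*Condition (a).* Now $EN(0)^3<\infty$. Restrict attention to triples whose eight sign probabilities exceed a fixed positive constant. On these types, $\rho_{\mathbf u}$ is finite for nonpositive levels, and hence for all levels by (5).

Apply (5) successively to $(+++)$, $(+--)$, $(-+-)$ and $(--+)$. These vectors sum to zero, so we return to the same finite measure. As in Kolmogorov's cycle criterion, almost surely every triple with positive sign probabilities satisfies

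$$
\tau(+++)\tau(+--)\tau(-+-)\tau(--+)=\tau(---)\tau(-++)\tau(+-+)\tau(++-). \tag{10}
$$

Call a correlation or a type *possible* if each of its neighborhoods is attained by some tuple with positive probability.

**Lemma 6.** Suppose that $EN(0)^2<\infty$ and that the correlation $q\in(0,1)$ is possible. Then, with $p_s$ as in (8), the following type is possible:

$$
\tau_q(b_1,b_2,b_3)=\sum_s\pi(s)\,p_s(b_1)p_s(b_2)p_s(b_3).
$$

*Proof.* See Appendix B. ∎

Suppose that some $q\in(0,1)$ is possible. Pairs in $\tau_q$ have correlation $q^2$, so $q^2$ is possible too. Replacing $q$ by $q^2$ if necessary, we may assume $\theta^4g(q)^3\ne1$.

Under $\tau_q$, a pattern with $m$ minus signs has probability $t_m=Ax^m+By^m$, where

$$
A=(1-D)p_+(+)^3,\quad B=Dp_-(+)^3,\quad x=\frac{p_+(-)}{p_+(+)},\quad y=\frac{p_-(-)}{p_-(+)}.
$$

The difference between the two sides of (10) is

$$
t_0t_2^3-t_3t_1^3=AB(x-y)^3(A^2x^3-B^2y^3).
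$$

Here $x\ne y$ because $q>0$, and substitution gives $A^2x^3/(B^2y^3)=\theta^4g(q)^3\ne1$. So (10) fails throughout a neighborhood of $\tau_q$, contradicting Lemma 6. Thus no $q\in(0,1)$ is possible. ∎

## IV. Coding Theorem for Biased Sources

### A. Problem Formulation

Let $X^n$ be i.i.d. Bernoulli$(p)$, where $0<D<p<1/2$. Keep the definitions of $N_n(u)$ and $P_n(u)$, write $|X^n|$ for the Hamming weight, and put

$$
\lambda_{n,m}=E[N_n\mid |X^n|=m],\qquad \mathcal W_n=\{m:|m-np|\le n^{2/3}\}.
$$

Let $M_n^{\rm rc}$ be the least number of i.i.d. codewords that gives $P_n(0)\le\alpha$, minimized over permutation-invariant codeword distributions.

### B. Coding Theorem under a Second Moment Condition

**Theorem 4.** Fix $\alpha\in(0,1)$. Suppose that codebooks with $P_n(0)\le\alpha$ satisfy, for some constant $K$,

$$
E[N_n^2\mid |X^n|=m]\le K(1+\lambda_{n,m}^2)\qquad(m\in\mathcal W_n). \tag{11}
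$$

Then $\log M_n\ge\log M_n^{\rm rc}-o(1)$.

The random codebooks defining $M_n^{\rm rc}$ satisfy (11), since their list size is binomial given the weight. The bound is therefore attained within the class.

We begin with two counting facts. Put $R(D)=h(p)-h(D)$, $p'=(p-D)/(1-2D)$ and $\beta=p/(1-p)$. A uniform word of weight $m$ is at distance $\ell$ from a fixed word of weight $k$ with probability

$$
\binom ka\binom{n-k}{\ell-a}\Big/\binom nm,\qquad a=\frac{\ell+k-m}2.
$$

Let $m/n\to p$ and $\ell\le nD+O(1)$, and fix a small $\kappa>0$.

- **(F1)** If $(k/n,\ell/n)$ is at distance at least $\kappa$ from $(p',D)$, the probability is eventually at most $2^{-n(R(D)+c_\kappa)}$ with $c_\kappa>0$. This follows from the method of types and the uniqueness of the optimal test channel.
- **(F2)** Otherwise, adding $(s_0,s_1)\in\{\pm1\}^2$ to $(m,\ell)$ multiplies it by $\beta^{s_0}\theta^{-s_1}(1+O(\kappa)+o(1))$.

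**Lemma 7.** Suppose that $\log M_n\le nR(D)+o(n)$, $m_n\in\mathcal W_n$, $\lambda_{n,m_n}\to\lambda\in(0,\infty)$, and (11) holds. Then

$$
\liminf_n\Pr\{N_n=0\mid |X^n|=m_n\}\ge e^{-\lambda}.
$$

*Proof. Step 1: the limit.* Add the all-zero word as a distinguished particle $0$, not counted in $N(u)$, with level $u_0=|X^n|-m_n$. By (F1) and (F2),

$$
E[N_n(u)\mid u_0=w]\to\lambda\beta^w\theta^{-u}\qquad(u+w\text{ even}).
$$

Monotonicity in $u$ bounds the remaining cases. Along a subsequence, the configurations conditioned on $u_0=w$ therefore converge to laws $\mathbb P^{(w)}$ for all $w$. Flips preserve counting measure on the cube, so (4) and (5) hold for the measure $\sum_w\beta^{-w}\mathbb P^{(w)}$. Almost sure statements below refer to $\mathbb P^{(0)}$.

By (F1), every $(\eta_0,\eta_i)$ has the law given by the optimal test channel. Thus $D_\pm=\mu(\eta_i=-1\mid\eta_0=\pm1)$ are $D_+=p'D/(1-p)$ and $D_-=(1-p')D/p$. They satisfy

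$$
\frac{D_+D_-}{(1-D_+)(1-D_-)}=\theta^2,\qquad \frac{D_+(1-D_+)}{D_-(1-D_-)}=\beta^2. \tag{12}
$$

*Step 2: correlations.* Lemmas 2 and 3 remain valid when the root is particle $0$ or a pair $(0,i)$, with $s$ its sign pattern. Their proofs use only (4), the constancy of the root's type, and the bound $b_u=O(\theta^{-u})$.

We may replace $f_j$ by $\theta^{\eta_j}\beta^{-\eta_0}$ in (6), since the extra factors cancel. This function has conditional mean 1 given $\eta_0$.

Let $q_\pm$ be the correlations of a pair given $\eta_0=\pm1$. Inequality (6) with root $0$ gives $q_\pm\ge0$. With roots $(0,i)$, the proof of Lemma 4(ii) shows that particles with pairwise $q_+=q_-=0$ are independent given $\eta_0$.

*Step 3: a constraint on pairs.* Consider triples $(0,i,j)$ with $u_0=0$. Their measures $\rho_{\mathbf u}$ are finite for nonpositive levels by (11). They are then finite for all levels, by (5) with the steps $(+--)$ and $(---)$.

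Equation (5) also shows that, almost surely, $\tau(\mathbf s)=0$ exactly when $\tau(-\mathbf s)=0$. Hence $q_+=1$ exactly when $q_-=1$.

If $q_\pm<1$, all sign probabilities are positive and (10) holds. It says that $(\eta_i,\eta_j)$ has the same odds ratio for both values of $\eta_0$. These odds ratios are $1+q_\pm/[D_\pm(1-D_\pm)(1-q_\pm)^2]$. By (12), every possible pair $(q_+,q_-)$ therefore satisfies

$$
q_+(1-q_-)^2=\beta^2q_-(1-q_+)^2. \tag{13}
$$

It is thus $(0,0)$, $(1,1)$, or a point of $(0,1)^2$.

*Step 4: excluding the last case.* We apply Appendix B with root $(0,i)$. This requires

$$
\Delta_s:=\mu_{-s}(\eta_j=-1)-\mu_s(\eta_j=+1)\ne0
$$

for all four patterns $s$. Now $\Delta_s=0$ exactly when

$$
\frac{\mu_s(\eta_j=+1)\,\mu_{-s}(\eta_j=+1)}{\mu_s(\eta_j=-1)\,\mu_{-s}(\eta_j=-1)}=1,
$$

and by (10) this ratio does not depend on $s$. If it equals 1, the patterns $(+,-)$ and $(-,-)$ give

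$$
(1-q_-)D_-=(1-q_+)(1-D_+),\qquad (1-q_+)D_+=(1-q_-)(1-D_-).
$$

Their product contradicts (12).

Appendix B now gives pairs that are arbitrarily close to independent given $(\eta_0,\eta_i)$. Hence $(q_+^2,q_-^2)$ is possible. Iterating, $(q_+^k,q_-^k)$ is possible for every power of two $k$. Then (13) gives $(q_+/q_-)^k\to\beta^2\in(0,1)$, which is impossible.

*Step 5: conclusion.* Every pair is now identical or independent given $\eta_0$. Take $T$ steps with $\eta_0=+1$ and $T$ steps with $\eta_0=-1$. By Lemma 2 this preserves $\mathbb P^{(0)}$. Each level has mean increment $2T(1-D_+-D_-)$, which is positive by (12). The proof of Lemma 5 applies and gives $\mathbb P^{(0)}\{N(0)=0\}\ge e^{-\lambda}$. ∎

*Proof of Theorem 4.* Suppose instead that $\lceil(1+\kappa)M_n\rceil<M_n^{\rm rc}$ along a subsequence, for some $\kappa>0$. Shannon's random coding theorem then gives $\log M_n\le nR(D)+o(n)$. By (F1) and (F2), there are $c_1,c_2\in(0,1)$ such that, for large $n$ and $m\in\mathcal W_n$,

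$$
\lambda_{n,m\pm1}\ge c_1\lambda_{n,m}-n^{-2},\qquad \lambda_{n,m+2}\le c_2\lambda_{n,m}+n^{-2}. \tag{14}
$$

We claim that

$$
\sum_{m\in\mathcal W_n}\bigl(e^{-\lambda_{n,m}}-\Pr\{N_n=0\mid |X^n|=m\}\bigr)_+\to0. \tag{15}
$$

Each term is at most $\min(\lambda_{n,m},e^{-\lambda_{n,m}})$. By (14), the terms with $\lambda_{n,m}\notin[1/B,B]$ contribute $O(1/B)+o(1)$. For fixed $B$ there are boundedly many other terms, and they tend to zero by Lemma 7 applied to subsequences. Letting $B\to\infty$ proves (15).

Put $\Psi_n(z)=\sum_m\Pr\{|X^n|=m\}e^{-z\lambda_{n,m}}$. Each weight has probability $O(n^{-1/2})$, and the complement of $\mathcal W_n$ has probability $o(n^{-1/2})$. So (15) gives $\Psi_n(1)\le\alpha+o(n^{-1/2})$.

A uniformly chosen codeword with randomly permuted coordinates covers a given word of weight $m$ with probability $\lambda_{n,m}/M_n$. Hence $\lceil(1+\kappa)M_n\rceil$ independent words with this distribution have excess distortion probability at most $\Psi_n(1+\kappa)$. By the definition of $M_n^{\rm rc}$,

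$$
\alpha<\Psi_n(1+\kappa)\le\Psi_n(1)\le\alpha+o(n^{-1/2}). \tag{16}
$$

In particular $\Psi_n(1)\to\alpha\in(0,1)$. Within $O(\sqrt n)$ of $np$ there is therefore a weight at which $\lambda_{n,m}$ is bounded away from zero, and one at which it is bounded above. By the first inequality in (14), at some weight between them $\lambda_{n,m}$ lies in a fixed compact subset of $(0,\infty)$. That weight alone gives $\Psi_n(1)-\Psi_n(1+\kappa)\ge c\,n^{-1/2}$ with $c>0$, contradicting (16). ∎

## V. Concluding Remarks

For binary sources at every interior distortion level, random coding gives the optimal constant term within the classes of Theorems 3 and 4. We have not shown that optimal codebooks, or the greedy list, belong to these classes.

The results do restrict any exception. If codebooks of convergent density asymptotically beat random coding for the equiprobable source, every limit law of their list size has an infinite third moment. In each such limit they are also strictly worse than random codebooks at all sufficiently low thresholds. Whether such codebooks exist is open.

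## Appendix A. Relation to the Quantities in [1]

In an $(n,D,R,\epsilon,\delta)$ code, the reproductions of the $2^{\lfloor nR\rfloor+1}-1$ strings of length at most $nR$ cover probability at least $1-\alpha$.

Conversely, give the words of an optimal codebook the $M_n^*$ shortest strings. Describe an uncovered source word losslessly, using an unused string, with probability $\delta/\alpha$. Otherwise send the empty string. These two observations give $nR^*=\lfloor\log M_n^*\rfloor$.

The quantity $G^\delta_{D,\epsilon}(X^n)$ is the least $\log|\mathcal C|$ for which some reproduction has excess distortion probability at most $\epsilon$ and lies in $\mathcal C$ with probability at least $1-\delta$. The same union bound and construction give $G^\delta_{D,\epsilon}(X^n)=\log M_n^*$.

Lemma 5 of [1] asserts that the greedy list attains $G^\delta_{D,\epsilon}$ exactly for every source. This fails in general, and we do not use it. Take the uniform source on six points, with balls $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,2,4,5\}$, and let $\alpha<1/6$. The greedy list needs three words, while two suffice.

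## Appendix B. Proof of Lemma 6

Let $J\subset(0,1)$ be a small closed interval with $q$ in its interior. By (9), the expected number of pairs at any two levels is finite. Choose levels $u,v$ such that

$$
W=|\{j\ne o:u_j=v,\ q_{oj}\in J\}|
$$

satisfies $0<\mathbb E_uW<\infty$.

Define a law $\mathbb Q$ as follows.

1. Draw $(\omega,o)$ from $\mathbb P_u$ weighted by $W/\mathbb E_uW$, and choose $j$ uniformly among the particles counted by $W$.
2. For each $s$, take $T$ independent steps with law $\mu_s$. Call the result $\omega'$ and the negated steps $\zeta^t$.
3. Draw $k,l$ independently from the conditional law of $j$ given $(\omega',o)$.

Given $(\omega',o)$, the particles $j,k,l$ are exchangeable.

Fix $s$, and let $\varphi$ be the indicator of one value of $(\eta_k,\eta_l)$. Let $\hat\varphi$ be its average over the $T$ vectors $\zeta^t$ with $\zeta_o^t=s$. We evaluate $\hat\varphi$ in two ways. All limits are in $\mathbb Q$-probability as $T\to\infty$.

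First, without the weight $W$, Lemma 2 says that these vectors are independent with law $\mu_s$ given $(\omega',o)$. The choice of $k,l$ uses only $(\omega',o)$ and fresh randomness. The weight is integrable and its law does not depend on $T$. Chebyshev's inequality and uniform integrability therefore give

$$
\hat\varphi-\mu_s[\varphi]\to0. \tag{17}
$$

Second, include $j$. Relative to the law in Lemma 2 and counting measure on $j$, the density of $\mathbb Q$ is proportional to

$$
\mathbf 1\Bigl\{q_{oj}\in J,\ u'_j+\sum_t\zeta_j^t=v\Bigr\}.
$$

It depends on the vectors only through their $j$th signs. Given $(\omega',o,j,k,l)$ and all these signs, the vectors being averaged are thus independent with laws $\mu_s(\cdot\mid\eta_j=\zeta_j^t)$.

In the forward direction, the signs $-\zeta_j^t$ of these vectors are independent samples of $\eta_j$ under $\mu_{-s}$. Chebyshev's inequality, applied to the vectors and to these signs, gives

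$$
\hat\varphi-\sum_b\mu_{-s}(\eta_j=-b)\,\mu_s[\varphi\mid\eta_j=b]\to0. \tag{18}
$$

Subtracting (18) from (17) yields

$$
\Delta_s\bigl(\mu_s[\varphi\mid\eta_j=+1]-\mu_s[\varphi\mid\eta_j=-1]\bigr)\to0,
$$

where $\Delta_s=\mu_{-s}(\eta_j=-1)-\mu_s(\eta_j=+1)$. By (8), $\Delta_s=-(1-q_{oj})(1-2D)$, which is bounded away from zero on $J$.

Under each $\mu_s$, the sign $\eta_j$ is therefore asymptotically independent of $(\eta_k,\eta_l)$. By exchangeability, all three signs are asymptotically independent. Each takes both values with probability bounded below, so $j,k,l$ are distinct with probability tending to one.

For small $J$ and large $T$, their type is thus arbitrarily close to $\tau_q$ with positive $\mathbb Q$-probability. The law of $\omega$ under $\mathbb Q$ is absolutely continuous with respect to its original law, so $\tau_q$ is possible. ∎

The argument uses only Lemma 2, the finiteness of $\mathbb E_uW$, and positive lower bounds on $|\Delta_s|$ and $\mu_s(\eta_j=\pm1)$ over $J$. It therefore applies in Step 4 of Lemma 7, with four root patterns $s$ and with $J$ a small neighborhood of $(q_+,q_-)$.
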